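# TWO-METRIC PROJECTION WITHOUT A TOLERANCE: THE SCALING THRESHOLD OF A CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-metric projection method of Gafni and Bertsekas splits the negative gradient along a pair of dual cones and scales one component by a positive definite operator $D_k$. To prevent jamming, the cones are built from all constraints that are active to within a positive tolerance. We ask when the tolerance can be zero. For a closed convex set $X\subset R^n$ with nonempty interior, let $c(X)$ be the supremum of the positive cosines between outer normals at two points with no common supporting hyperplane. Suppose the $D_k$ are uniformly positive definite, the stepsize is constant and small relative to the Lipschitz constant of the gradient, and small relative errors are allowed. We show that every limit point is critical if $\sup\|D_k\|<1+1/c(X)$, and that every larger bound permits cycling. With or without errors, the threshold equals 2 exactly when $X$ is not polyhedral, and it is infinite exactly when $X$ is a polyhedron with no obtuse dihedral angle. Any bound below 2 suffices in Hilbert space. We also give convergence and jamming results for a Goldstein stepsize rule. On polyhedra, a Newton version with this rule converges superlinearly under the strong second order condition, without strict complementarity.

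**Key words.** constrained optimization, two-metric projection, jamming, nonobtuse polyhedra, convergence analysis

## 1. Introduction

A basic method for the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X,\tag{1}$$

where $X$ is a closed convex subset of a Hilbert space $H$, is the iteration of Goldstein [1] and Levitin and Polyak [2],

$$x_{k+1}=P[x_k-\alpha_k\nabla f(x_k)].\tag{2}$$

Here $P$ denotes projection on $X$. Gafni and Bertsekas [3], extending [4], showed how to use second derivatives without changing $P$. They write $-\nabla f(x_k)=d_k+d_k^+$, where $d_k$ lies in a cone of feasible directions and $d_k^+$ lies in the dual cone, and they set

$$x_{k+1}=P[x_k+\alpha_k(d_k^++\tilde d_k)].\tag{3}$$

The vector $\tilde d_k$ is obtained by multiplying $d_k$ by a positive definite operator $D_k$ and projecting the result on a face of the cone.

The cone in [3] is defined by all constraints that are active to within a positive tolerance. This is the classical precaution against jamming, that is, convergence to a noncritical point by ever shorter steps [5]. It has a price. The method depends on the inequalities chosen to describe $X$. Its Newton version can converge only linearly on a degenerate quadratic program, and on a ball the tolerance can switch off $D_k$ altogether (Examples 3 and 4).

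When $D_k=I$, iteration (3) reduces to (2) whatever the cone, so the tolerance is superfluous. *How far can $D_k$ depart from the identity before a tolerance is needed?* We show that the answer depends on the norm of $D_k$ and on one geometric constant of $X$. For $X\subset R^n$ with nonempty interior, consider unit outer normals $u,u'$ at two points that lie on no common supporting hyperplane. Let $c(X)$ be the supremum of $\langle u,u'\rangle$ over such pairs, or zero if no such product is positive, and put

$$\Lambda(X)=1+\frac1{c(X)}\in[2,\infty].\tag{4}$$

Our main result (Proposition 5) concerns uniformly positive definite $D_k$, a constant stepsize chosen from the Lipschitz constant of $\nabla f$, and directions computed with small relative error. In this setting $\Lambda(X)$ is the exact threshold for $\sup\|D_k\|$. Below it all limit points are critical. Above it the method can cycle on a linear objective, however small the permitted error. The threshold sorts convex sets into three classes.

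| Constraint set | Threshold |
|---|---|
| not polyhedral | $2$ |
| polyhedral, with an obtuse dihedral angle | finite and greater than $2$ |
| polyhedral, with no obtuse dihedral angle | $\infty$ |

The table also holds for the error-free iteration, although in its middle row we then obtain only two-sided bounds in general. The last class contains orthants and products of simplices under diagonal metrics, and hence the constraint sets of both worked examples and of the network application in [3].

A bound on $\|D_k\|$ does not exclude Newton steps. Dividing $D_k$ by a constant and multiplying the stepsize by the same constant only lengthens the normal component of the step. We use this observation, with a Goldstein stepsize rule, to obtain superlinear convergence on polyhedra under a strong second order condition.

Later two-metric methods commonly retain a tolerance [6], [7]. For bound constraints, Wu and Xie [7] state an $O(\epsilon^{-3})$ iteration bound for the method of [4] and prove an $O(\epsilon^{-2})$ bound for a rescaled method. Proposition 2 gives $O(\epsilon^{-2})$ on every closed convex set, for constant stepsizes and scalings below the threshold. Exactly binding constraints are used for boxes by Kim, Sra and Dhillon [8], and Du and Zhang [9] proved convergence of Rosen's method, which also uses exactly active constraints. We know of no earlier convergence result for (3) with zero tolerance on general convex sets, or of a threshold such as (4).

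Several of our tools have precedents. Calamai and Moré [10] showed that the tangential gradient tends to zero along (2), and Burke and Moré [11] related this property to the identification of faces. Our merit function has the form of the one used for normal map methods by Ouyang and Milzarek [12], and the case $t=1$ of Proposition 1 is close to their descent estimates (see also [13]). The case $t<1$ is what yields the exact threshold on polyhedra. Superlinear convergence without strict complementarity is known for the trust region method of Lin and Moré [14], which takes a gradient projection step at each iteration. Nonobtuse polyhedra go back to Coxeter [15], and they also arise in the theory of rate independent processes [16].

Section 2 defines the method and proves the basic inequality. Convergence is established in § 3, the counterexamples are given in § 4, and § 5 treats the rate of convergence.

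## 2. The algorithmic map and a basic inequality

Throughout, $H$ is a real Hilbert space, $X$ is nonempty, closed and convex, and $f$ is continuously Fréchet differentiable. When $H$ is finite dimensional we assume that $X$ has nonempty interior. Nothing is lost, because $H$ can be replaced by the affine hull of $X$ without changing the iterates.

For $x\in X$, let $C_x$ be the closure of the cone of feasible directions. Its dual is the normal cone

$$C_x^+=\{u\mid\langle u,y-x\rangle\le0\ \ \forall y\in X\}.$$

Let $d_x$ and $d_x^+$ be the projections of $-\nabla f(x)$ on $C_x$ and $C_x^+$. They are the unique orthogonal pair from these cones with sum $-\nabla f(x)$, and

$$\|d_x\|=\operatorname{dist}(-\nabla f(x),C_x^+).\tag{5}$$

The point $x$ is *critical* if $d_x=0$. If $x_k\to\bar x$ and $d_{x_k}\to0$, then $\bar x$ is critical, as one sees by taking limits in $\langle d^+_{x_k},y-x_k\rangle\le0$.

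Let

$$K_x=\{z\in C_x\mid\langle z,d_x^+\rangle=0\},$$

and let $\Gamma_x$ be the closed span of $K_x$. Choose a self-adjoint operator $D_x:\Gamma_x\to\Gamma_x$ with

$$\lambda_1\|z\|^2\le\langle z,D_xz\rangle\le\lambda_2\|z\|^2\quad\forall z\in\Gamma_x,\tag{6}$$

where $0<\lambda_1\le\lambda_2$ are fixed. Let $\tilde d_x$ be the projection of $D_xd_x$ on $K_x$, and define

$$x(\alpha)=P[x+\alpha(d_x^++\tilde d_x)].\tag{7}$$

This is the map of [3, § 2] with zero tolerance. At an iterate $x_k$ we write $d_k$, $D_k$, $x_k(\alpha)$, and so on.

Since $d_x\in K_x$, we have $\langle d_x,D_xd_x-\tilde d_x\rangle\le0$. Also $\|\tilde d_x\|^2\le\|D_xd_x\|^2\le\lambda_2\langle d_x,D_xd_x\rangle$. Hence

$$\langle d_x,\tilde d_x\rangle\ge\lambda_1\|d_x\|^2,\qquad\|\tilde d_x\|^2\le\lambda_2\langle d_x,\tilde d_x\rangle,\qquad\|\tilde d_x\|\le\lambda_2\|d_x\|.\tag{8}$$

For finite dimensional $H$, the constant $c(X)$ is the least $c\ge0$ such that

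$$\langle u,u'\rangle\le c\|u\|\|u'\|\quad\text{whenever } u\in C_x^+,\ u'\in C_y^+,\ C_x^+\cap C_y^+=\{0\}.\tag{9}$$

A boundary point is *regular* if its normal cone is a ray. We denote by $c_r(X)$ the constant obtained when $x$ and $y$ in (9) are required to be regular, so that $c_r(X)\le c(X)\le1$. For infinite dimensional $H$ we set $c(X)=1$ by convention.

The next two lemmas are proved in the Appendix. Recall that the dihedral angle between two adjacent facets is obtuse when their outer normals have positive inner product.

**LEMMA 1.** *Let $H$ be finite dimensional.*

a) *If $X$ is not polyhedral, then $c_r(X)=c(X)=1$.*

b) *If $X$ is polyhedral, then $c(X)<1$. If also $c(X)>0$, equality holds in (9) with $c=c(X)$ for some pair of unit normals.*

c) *If $X$ is polyhedral with no obtuse dihedral angle, then $c(X)=0$. If it has an obtuse dihedral angle, then $c_r(X)>0$.*

**LEMMA 2.** *Let $H$ be finite dimensional and $X$ polyhedral. For any $x,y\in X$, $\mu\in C_x^+$ and $\nu\in C_y^+$, there is $q\in C_x^+\cap C_y^+$ such that $a=\mu-q$ and $b=\nu-q$ satisfy*

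$$a\in C_x^+,\qquad b\in C_y^+,\qquad\langle a,b\rangle\le c(X)\|a\|\|b\|.$$

*Example 1.* Give $R^n$ the inner product $\sum m_ix^iy^i$, with $m_i>0$. Adjacent facets of an orthant or a box have orthogonal normals. For the unit simplex, project the gradients of the coordinate functions on the hyperplane $\sum z^i=0$. The projections have pairwise inner products $-1/(m_im_j\sum_l m_l^{-1})<0$. Thus these sets and their Cartesian products have $\Lambda(X)=\infty$.

*Example 2.* Let $X=\{x\mid\sum|x^i|\le1\}$ in Euclidean $R^n$, $n\ge3$. If two boundary points $x,y$ have no common nonzero normal, then $x^iy^i<0$ for some $i$. The $i$th coordinates of unit normals $u,u'$ at these points have opposite signs and modulus at least $n^{-1/2}$. Hence $\|u-u'\|^2\ge4/n$, with equality for adjacent facets. Therefore

$$c(X)=c_r(X)=1-\frac2n,\qquad\Lambda(X)=2+\frac2{n-2}.$$

Without a tolerance, the interval of stepsizes on which $f$ decreases along (7) can be arbitrarily short near a noncritical point. The following result compensates for this. It will show that, below the threshold, a step that makes little progress in $f$ must shorten $d_x$.

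**PROPOSITION 1.** *Let $t\in(0,1]$ satisfy $t\ge c(X)$, and put $\Lambda_t=1+1/t$. For $x\in X$, $w\in H$ and $\alpha>0$, define*

$$y=P[x+\alpha(d_x^++w)],\qquad p=\frac{y-x}{\alpha},\qquad\rho=\operatorname{dist}(-\nabla f(x),C_y^+).$$

a) *We have $\|p\|\le\|w\|$ and $\rho\le\|d_x\|+\|w\|$.*

b) *We have*

$$\rho^2\le\|d_x\|^2-2t\langle d_x,w\rangle-2t\langle\nabla f(x),p\rangle+\Big(\sqrt{2t/\Lambda_t}\,\|w\|+\operatorname{dist}(w,K_x)\Big)^2.\tag{10}$$

c) *If $w\in K_x$, then $p\to w$ as $\alpha\downarrow0$.*

*Proof.* a) The vector $\nu=d_x^++w-p$ belongs to $C_y^+$, so $\langle d_x^+,p\rangle\le0\le\langle\nu,p\rangle$. Subtraction gives $\langle w-p,p\rangle\ge0$, and therefore

$$\|p\|^2+\|w-p\|^2\le\|w\|^2.$$

Both claims follow, since $-\nabla f(x)-\nu=d_x-(w-p)$.

b) If $t<1$, then $H$ is finite dimensional and $X$ is polyhedral, and we apply Lemma 2 to $d_x^+$ and $\nu$. If $t=1$, we take $q=0$. In either case

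$$d_x^+=q+a,\qquad\nu=q+b,$$

with $q\in C_x^+\cap C_y^+$, $a\in C_x^+$ and $b\in C_y^+$. Put $v=a+w=b+p$. Then

$$\langle q,p\rangle=0,\qquad\langle a,p\rangle\le0\le\langle b,p\rangle,\qquad\|b\|\le\|v\|.\tag{11}$$

For $z\in K_x$, the numbers $\langle q,z\rangle$ and $\langle a,z\rangle$ are nonpositive and sum to zero. Hence $a$ is orthogonal to $K_x$, and in particular to $d_x$.

We estimate $\rho$ by means of the vector $q+tb\in C_y^+$. Using (11), we obtain

$$\begin{aligned}\rho^2&\le\|d_x+a-tb\|^2\\&\le\|d_x\|^2+\|a\|^2-2t\langle d_x+a,v-p\rangle+t^2\|v\|^2\\&=\|d_x\|^2-2t\langle d_x,w\rangle-2t\langle\nabla f(x),p\rangle+\|a-tv\|^2.\end{aligned}$$

Since $2t/\Lambda_t=2t^2/(1+t)$, it remains to prove

$$\|a-tv\|\le t\sqrt{\frac2{1+t}}\,\|w\|+\operatorname{dist}(w,K_x).\tag{12}$$

If $t=1$ or $a=0$, the left side equals $t\|w\|$ and (12) holds. Otherwise let $u=a/\|a\|$, and write $w=\xi u+w'$ with $w'$ orthogonal to $u$. As $u$ is orthogonal to $K_x$, we have $|\xi|\le\operatorname{dist}(w,K_x)$. With $A=\|a\|+\xi$,

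$$v=Au+w',\qquad a-tv=(\|a\|-tA)u-tw'.$$

If $A<0$, then $0<\|a\|-tA\le\|a\|-A=|\xi|$, and (12) follows. If $A\ge0$, then (11) and Lemma 2 give

$$A=\langle u,b+p\rangle\le\langle u,b\rangle\le t\|b\|\le t\|v\|,$$

so $(1-t^2)A^2\le t^2\|w'\|^2$. Consequently

$$\|(1-t)Au-tw'\|^2\le t^2\Big(\frac{1-t}{1+t}+1\Big)\|w'\|^2=\frac{2t^2}{1+t}\|w'\|^2.$$

Since $a-tv=(1-t)Au-tw'-\xi u$, this proves (12).

c) Since $w\in C_x$ and $X$ is convex, there are vectors $w_\alpha\to w$ with $x+\alpha w_\alpha\in X$. Thus $\langle\nu,w_\alpha-p\rangle\le0$. Also $\langle d_x^+,w-p\rangle\ge0$. It follows that

$$\|w-p\|^2\le\langle\nu,w-p\rangle\le\langle\nu,w-w_\alpha\rangle\le(\|d_x^+\|+\|w\|)\|w-w_\alpha\|,$$

and the right side tends to zero. Q.E.D.

## 3. Convergence analysis

We first take a constant stepsize and allow an error in the direction:

$$x_{k+1}=P[x_k+\alpha(d_k^++\tilde d_k+e_k)],\qquad\|e_k\|\le\eta\|d_k\|.\tag{13}$$

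The values $f(x_k)$ need not decrease, so we use a merit function.

**PROPOSITION 2.** *Let the operators $D_k$ satisfy (6) with $\lambda_2<\Lambda(X)$. Choose $t\in(0,1]$ with $t\ge c(X)$ and $\lambda_2<\Lambda_t$, and set*

$$\delta=t\lambda_1\Big(1-\frac{\lambda_2}{\Lambda_t}\Big),\qquad\eta=\frac{\delta}{12(1+\lambda_2)^2}.$$

*Suppose that $\nabla f$ is Lipschitz continuous on $X$ with constant $L$, and that $\alpha L\le\eta$. Then along (13) the quantity $V_k=f(x_k)+\frac{\alpha}{2t}\|d_k\|^2$ satisfies*

$$V_{k+1}\le V_k-\frac{\alpha\delta}{2t}\|d_k\|^2,\tag{14}$$

*and every limit point of $\{x_k\}$ is critical.*

*Proof.* Put $M=1+\lambda_2$, and note that $\eta<1$ and $2t/\Lambda_t\le1$. Apply Proposition 1 at $x_k$ with $w=\tilde d_k+e_k$. By (8) and part a),

$$\|p\|\le M\|d_k\|,\qquad\rho\le2M\|d_k\|.\tag{15}$$

The last term of (10) is at most

$$\Big(\sqrt{2t/\Lambda_t}\,\|\tilde d_k\|+2\eta\|d_k\|\Big)^2\le\frac{2t\lambda_2}{\Lambda_t}\langle d_k,\tilde d_k\rangle+4M\eta\|d_k\|^2.$$

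Hence (8) and (10) yield

$$\rho^2\le(1-2\delta+2\eta+4M\eta)\|d_k\|^2-2t\langle\nabla f(x_k),p\rangle.\tag{16}$$

The Lipschitz condition, together with (5) and (15), gives

$$-2t\langle\nabla f(x_k),p\rangle\le\frac{2t}\alpha[f(x_k)-f(x_{k+1})]+M^2\eta\|d_k\|^2,\tag{17}$$

$$\|d_{k+1}\|^2\le(\rho+M\eta\|d_k\|)^2\le\rho^2+5M^2\eta\|d_k\|^2.\tag{18}$$

The terms containing $\eta$ in (16)–(18) total at most $12M^2\eta\|d_k\|^2=\delta\|d_k\|^2$. Therefore

$$\|d_{k+1}\|^2\le(1-\delta)\|d_k\|^2+\frac{2t}\alpha[f(x_k)-f(x_{k+1})],$$

which is (14). Summation gives

$$\delta\sum_{k<N}\|d_k\|^2\le\|d_0\|^2+\frac{2t}\alpha[f(x_0)-f(x_N)].\tag{19}$$

If $\{x_k\}$ has a limit point, the right side is bounded along a subsequence. Then $d_k\to0$, and every limit point is critical. Q.E.D.

If $f$ is bounded below on $X$, (19) shows that a point with $\|d_k\|\le\epsilon$ is reached in $O(\epsilon^{-2})$ iterations. When $\lambda_2<2$ we can take $t=1$, and then $\delta$ and $\eta$ depend neither on $X$ nor on the dimension. If $f$ is strongly convex with modulus $m$, then $f(x_k)-\min_Xf\le\|d_k\|^2/(2m)$, so (14) makes $V_k-\min_Xf$ decrease geometrically.

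We next give a descent version that needs no Lipschitz constant. Fix $s>0$ and $0<\sigma_1<\sigma_2<1$. If $x_k$ is critical, set $\alpha_k=s$ and $x_{k+1}=x_k$. Otherwise define

$$\theta_k(\alpha)=\frac{f(x_k)-f[x_k(\alpha)]}{\alpha\langle d_k,\tilde d_k\rangle},$$

and set $x_{k+1}=x_k(\alpha_k)$, where

$$\begin{cases}\alpha_k=s&\text{if }\theta_k(s)\ge\sigma_1,\\ \alpha_k\in(0,s)\text{ and }\sigma_1\le\theta_k(\alpha_k)\le\sigma_2&\text{otherwise.}\end{cases}\tag{20}$$

This is a rule of Goldstein type. It is well defined because $\theta_k$ is continuous and, by Proposition 1c), tends to 1 as $\alpha\downarrow0$. Our proof uses the upper bound $\sigma_2$, and we make no claim for pure backtracking.

**PROPOSITION 3.** *Let $\{x_k\}$ be generated by rule (20), and let (6) hold with*

$$\lambda_2<(1-\sigma_2)\Lambda(X).\tag{21}$$

*If a subsequence $\{x_k\}_{k\in J}$ converges to $\bar x$, then $d_k\to0$ along $J$, and $\bar x$ is critical. Moreover $\|x_{k+1}-x_k\|\to0$ along the whole sequence.*

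*Proof.* The values $f(x_k)$ decrease to $f(\bar x)$, so (8) and (20) give $\alpha_k\|d_k\|^2\to0$. By Proposition 1a),

$$\|x_{k+1}-x_k\|^2\le s\lambda_2^2\,\alpha_k\|d_k\|^2\to0.$$

Thus $x_{k-j}\to\bar x$ along $J$ for each fixed $j\ge0$, and

$$r_j:=\limsup_{k\to\infty,\ k\in J}\|d_{k-j}\|^2\le\|\nabla f(\bar x)\|^2.$$

Choose $t\in(0,1]$ with $t\ge c(X)$ and $\lambda_2<(1-\sigma_2)\Lambda_t$, and put

$$\delta=2t\lambda_1(1-\sigma_2-\lambda_2/\Lambda_t).$$

Then $0<\delta\le t\Lambda_t/2\le1$. Let $\omega_i$ be the maximum of $\|\nabla f(z)-\nabla f(x_i)\|$ over the segment from $x_i$ to $x_{i+1}$. Apply Proposition 1 at $x_i$ with $w=\tilde d_i$, and note that $\|d_{i+1}\|\le\rho+\omega_i$ by (5).

*Case 1* ($\alpha_i=s$). Part a) gives

$$\rho^2\le\frac{(1+\lambda_2)^2}{s}\,\alpha_i\|d_i\|^2.$$

*Case 2* ($\alpha_i<s$). The mean value theorem and (20) give

$$-\langle\nabla f(x_i),p\rangle\le\sigma_2\langle d_i,\tilde d_i\rangle+\lambda_2\omega_i\|d_i\|.$$

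Substituting in (10) and using (8), we find

$$\rho^2\le(1-\delta)\|d_i\|^2+2\lambda_2\omega_i\|d_i\|.$$

Now take $i=k-j-1$ and let $k\to\infty$ in $J$. Then $\omega_i\to0$, and the two cases together show that $r_j\le(1-\delta)r_{j+1}$. Hence $r_0\le(1-\delta)^j\|\nabla f(\bar x)\|^2$ for all $j$, so $r_0=0$. Q.E.D.

## 4. Cycling and jamming

In this section $H$ is finite dimensional. The counterexamples rest on one computation. Let $u,u'$ be unit vectors with $\gamma=\langle u,u'\rangle\in(0,1)$. The components of $u+u'$ along $u$ and orthogonal to $u$ are $(1+\gamma)u$ and $u'-\gamma u$. With $\hat\lambda=1+1/\gamma$, we have

$$(1+\gamma)u+\hat\lambda(u'-\gamma u)=\hat\lambda u'.\tag{22}$$

Thus scaling the tangential component by $\hat\lambda$ turns the step into the other normal.

**PROPOSITION 4.** *Let $\lambda>\Lambda(X)$, $\alpha>0$ and $\eta>0$. There are a linear function $f$, bounded below on $X$, and a sequence satisfying (13) with $I\le D_k\le\lambda I$, which alternates between two noncritical points. If $\lambda>1+1/c_r(X)$, this can be arranged with $e_k=0$ for all $k$.*

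*Proof.* Suppose first that $\lambda>1+1/c_r(X)$. Choose regular points $x,y$ with distinct unit normals $u,u'$ such that $\gamma=\langle u,u'\rangle>0$ and $\hat\lambda=1+1/\gamma<\lambda$. For $\kappa>0$ let

$$f(z)=-\kappa\langle u+u',z\rangle.\tag{23}$$

This function is bounded below on $X$. At $x$ we have

$$d_x^+=\kappa(1+\gamma)u,\qquad d_x=\kappa(u'-\gamma u)\ne0,\tag{24}$$

and $K_x=\Gamma_x=u^\perp$. Put

$$\tau=\frac{\langle u,x-y\rangle}{\alpha\gamma}\ge0,\qquad\zeta=\frac{y-x}\alpha+\tau u'.$$

Then $\zeta\in u^\perp$, and $\zeta$ does not depend on $\kappa$. There is a self-adjoint operator $B$ on $u^\perp$, a multiple of a reflection or of the identity, with $Bd_x=\zeta$ and $\|B\|=\|\zeta\|/\|d_x\|$. For large $\kappa$ the operator $D_x=\hat\lambda I+B$ lies between $I$ and $\lambda I$. By (22),

$$x+\alpha(d_x^++\tilde d_x)=y+\alpha(\kappa\hat\lambda+\tau)u',$$

and the projection of this point on $X$ is $y$. The symmetric construction at $y$ uses the same $f$ and returns to $x$.

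In the remaining case $c_r(X)<c(X)$, so $X$ is polyhedral. By Lemma 1b), there are points $x,y$ and unit normals $u,u'$ as in (9) with $\gamma=\langle u,u'\rangle=c(X)\in(0,1)$. The vector $u$ maximizes $\langle\cdot,u'\rangle$ over the unit vectors of $C_x^+$, so the projection of $u'$ on $C_x^+$ is $\gamma u$. Hence $u'-\gamma u\in C_x$, and (24) again holds for the function (23).

Take $D_x=\hat\lambda I$ and the error $(y-x)/\alpha$, which is admissible in (13) when $\kappa$ is large. The point to be projected is then $y+\alpha\kappa\hat\lambda u'$, so the next iterate is $y$. The return step is symmetric. Q.E.D.

Call $\lambda\ge1$ *safe* for $X$ if for each $\lambda_1\in(0,\lambda]$ there is $\eta>0$ with the following property: whenever (6) holds with $\lambda_2=\lambda$, $\nabla f$ has Lipschitz constant $L$ on $X$, and $\alpha L\le\eta$, all limit points of (13) are critical. As in the classical theory of (2), the stepsize is restricted through $L$ and not through the size of $\nabla f$. Let $\Lambda_0(X)$ be the supremum of the values that are safe when only $e_k=0$ is allowed.

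**PROPOSITION 5.** *Let $X\subset R^n$ be closed and convex with nonempty interior. The supremum of the safe values is $\Lambda(X)=1+1/c(X)$, and*

$$1+\frac1{c(X)}\le\Lambda_0(X)\le1+\frac1{c_r(X)}.\tag{25}$$

*Each of $\Lambda(X)$ and $\Lambda_0(X)$ equals 2 if and only if $X$ is not polyhedral. Each is infinite if and only if $X$ is polyhedral with no obtuse dihedral angle.*

*Proof.* Proposition 2 gives the lower bounds, and Proposition 4 gives the upper bounds. The last two assertions follow from Lemma 1. Q.E.D.

The bounds in (25) also agree for the set of Example 2. We have not determined $\Lambda_0(X)$ for polyhedra with $c_r(X)<c(X)$, or whether a finite threshold is itself safe.

The line search (20) prevents cycling, but it does not remove the need for a bound on $D_k$. At an obtuse angle the cycle turns into a jam.

**PROPOSITION 6.** *Let $X$ be a polyhedron of dimension at least 3, with two adjacent facets whose unit outer normals satisfy $\gamma=\langle u,u'\rangle>0$. Suppose that*

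$$(1-\sigma_2)\lambda>1+1/\gamma.\tag{26}$$

*Then there are a linear function $f$ and a point $x_0\in X$ such that, with $D_k=\lambda I$, every sequence generated by rule (20) converges to a noncritical point.*

*Proof.* Place the origin in the relative interior of the intersection of the two facets. The wedge

$$W=\{x\mid\langle u,x\rangle\le0,\ \langle u',x\rangle\le0\}$$

contains $X$ and coincides with it near the origin. We first run the method on $W$.

Put $v=u'-\gamma u$ and $v'=u-\gamma u'$. Choose $z$ orthogonal to $u$ and $u'$ with $\|z\|^2=(1-\gamma^2)\sigma_1/2$, and let

$$f(x)=-\kappa\langle u+u'+z,x\rangle,\qquad x_0=-\tau_0v,\qquad0<\tau_0<s\kappa\lambda\sigma_1/2.$$

Suppose that $x_k=-\tau v+rz$ with $0<\tau\le\tau_0$. The case with $v'$ in place of $v$ is symmetric. Then $d_k^+=\kappa(1+\gamma)u$, $d_k=\kappa(v+z)$ and $\tilde d_k=\lambda d_k$. Set

$$A=\alpha\kappa\lambda,\qquad\beta=1-\frac{1+1/\gamma}\lambda,$$

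so that $\sigma_2<\beta<1$ by (26). The point to be projected is

$$(A-\tau)u'+\gamma(\tau-\beta A)u+(r+A)z.$$

Its projection on $W$ is

$$x_k(\alpha)=(r+A)z-\begin{cases}(\tau-A)v&\text{if }A\le\tau,\\0&\text{if }\tau\le A\le\tau/\beta,\\ \gamma(\beta A-\tau)v'&\text{if }A\ge\tau/\beta.\end{cases}$$

Indeed, in each case the difference is a nonnegative combination of the active normals. Let $\tau'$ denote $\tau-A$, $0$ or $\gamma(\beta A-\tau)$ in the respective cases. Since $\langle u+u',v\rangle=\langle u+u',v'\rangle=\|v\|^2=1-\gamma^2$, we have

$$\theta_k(\alpha)=\frac{(\tau-\tau')/A+\sigma_1/2}{1+\sigma_1/2}.$$

The inequality $\theta_k(\alpha)\ge\sigma_1$ therefore implies

$$\tau-\tau'\ge\sigma_1A/2.\tag{27}$$

By the choice of $\tau_0$, this excludes $\alpha=s$. If $A\le\tau/\beta$, then $\beta\le(\tau-\tau')/A\le1$, so $\theta_k(\alpha)\ge\beta>\sigma_2$. Every stepsize permitted by (20) thus has $A>\tau/\beta$. It leads to the other facet, with $0<\tau'\le(1-\sigma_1/2)\tau$.

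By induction the coefficients $\tau$ tend to zero, and by (27) the increments $A$ have sum at most $2\tau_0/\sigma_1$. Hence $x_k\to\bar rz$ for some $\bar r\in(0,s\kappa\lambda)$.

All points $x_k(\alpha)$ with $\alpha\le s$ have norm at most a constant times $\kappa$. For small $\kappa$ they lie, with their limit, in an open ball on which $X$ and $W$ coincide, so the computation is valid for $X$. The limit is not critical, because $z$ is a feasible descent direction there. Q.E.D.

Propositions 3 and 6 show that, on a polyhedron of dimension at least 3, rule (20) yields critical limit points for all $f$ and all bounds $\lambda_1,\lambda_2$ exactly when no dihedral angle is obtuse. When $c(X)$ is attained by adjacent facets, as in Example 2, the bounds (21) and (26) both tend to $\Lambda(X)$ as $\sigma_2\to0$.

## 5. Rate of convergence

Let $\{x_k\}$ be generated under the hypotheses of Proposition 3, with $\sigma_1<1/2$, and let $\bar x$ be a limit point. Define

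$$E=\{x\in X\mid\langle\nabla f(\bar x),x-\bar x\rangle=0\},\qquad S=\operatorname{span}(E-\bar x).$$

Let $\Pi_k$ be the orthogonal projection on $\Gamma_k$, and let $H_k$ be the restriction of $\Pi_k\nabla^2f(x_k)$ to $\Gamma_k$. We assume the following.

(A) $H$ is finite dimensional, $X$ is polyhedral, and $f$ is twice continuously differentiable.

(B) $\nabla^2f(\bar x)$ is positive definite on $S$.

(C) $D_k=(sH_k)^{-1}$ whenever $x_k$ is sufficiently near $\bar x$ and $\Gamma_k\subset S$.

Assumption (B) is the strong second order sufficiency condition. Assumption (C) is compatible with (6) and (21) when $s$ is large enough and $\lambda_1$ is small enough. For instance, if $mI\le\nabla^2f\le LI$ on $X$ with $m>0$, we can take $s=1/m$ and $\sigma_2<1/2$ and use $D_k=(sH_k)^{-1}$ at every iteration, with $\lambda_1=m/L$ and $\lambda_2=1$.

**PROPOSITION 7.** *Under (A)–(C), the sequence $\{x_k\}$ converges to $\bar x$ Q-superlinearly. The convergence is Q-quadratic if $\nabla^2f$ is Lipschitz continuous near $\bar x$, and finite if $f$ is quadratic.*

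*Proof.* The point $\bar x$ is critical by Proposition 3, and hence a strict local minimum by (B). The steps tend to zero. If the sequence did not converge to $\bar x$, it would therefore have a limit point in every sufficiently small shell $r/2\le\|x-\bar x\|\le r$. Such a point would have the value $f(\bar x)$, which is impossible. Thus $x_k\to\bar x$, and Proposition 3 gives $d_k\to0$ and $d_k^+\to-\nabla f(\bar x)$.

We use two properties of polyhedra (cf. [11]).

(i) $C_x^+\subset C_{\bar x}^+$ for all $x\in X$ near $\bar x$.

(ii) There is a neighborhood $U$ of $-\nabla f(\bar x)$ such that $x\in E$ whenever $C_x^+$ meets $U$.

Property (i) holds because inactive constraints remain inactive nearby. For (ii), choose $U$ to miss the finitely many normal cones that do not contain $-\nabla f(\bar x)$.

For large $k$, the face $F_k=\{x\in X\mid d_k^+\in C_x^+\}$ contains $\bar x$ by (i) and lies in $E$ by (ii). The cone $K_k$ is generated by $F_k-x_k$. Hence

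$$x_k\in E,\qquad\Gamma_k\subset S,\qquad\Delta_k:=\bar x-x_k\in K_k.$$

In particular $\Pi_k\nabla f(\bar x)=0$, while $d_k=-\Pi_k\nabla f(x_k)$. With

$$R_k=\nabla f(\bar x)-\nabla f(x_k)-\nabla^2f(x_k)\Delta_k=o(\|\Delta_k\|),$$

we obtain $d_k=H_k\Delta_k+\Pi_kR_k$, and so

$$sD_kd_k=\Delta_k+H_k^{-1}\Pi_kR_k.$$

By (B), $\|H_k^{-1}\|\le M$ for some constant $M$ and all large $k$. Projections are nonexpansive, $\Delta_k\in K_k$, and $P(\bar x+sd_k^+)=\bar x$. Therefore

$$\|x_k(s)-\bar x\|\le\|s\tilde d_k-\Delta_k\|\le M\|R_k\|.\tag{28}$$

If $d_k=0$ for a large $k$, then (28) forces $x_k=\bar x$, and we are done. Otherwise it remains to show that the stepsize $s$ is accepted. The normal $d_k^++\tilde d_k-(x_k(s)-x_k)/s$ at $x_k(s)$ tends to $-\nabla f(\bar x)$, so $x_k(s)\in E$ by (ii). On $E$ the linear term of the expansion of $f$ about $\bar x$ vanishes. Using (28), we find

$$f(x_k)-f[x_k(s)]=\tfrac12\langle\Delta_k,\nabla^2f(\bar x)\Delta_k\rangle+o(\|\Delta_k\|^2),$$

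$$s\langle d_k,\tilde d_k\rangle=\langle\Delta_k,\nabla^2f(\bar x)\Delta_k\rangle+o(\|\Delta_k\|^2).$$

By (B), $\theta_k(s)\to1/2>\sigma_1$, so $\alpha_k=s$ for large $k$. All three assertions now follow from (28), since $R_k=O(\|\Delta_k\|^2)$ for a Lipschitz Hessian and $R_k=0$ for a quadratic. Q.E.D.

The rate result of [3] needs a form of strict complementarity. It uses the tolerance

$$\varepsilon(x)=\min\{\varepsilon,\|x-P[x-\nabla f(x)]\|\}.\tag{29}$$

Two examples show what this tolerance costs.

*Example 3.* Let $X=\{x\in R^2\mid x^1\ge0\}$ and $f(x)=\frac34(x^1)^2-x^1x^2+(x^2)^2$. At $x=(\tau,\tau)$ with $0<\tau\le\varepsilon$, we have $\nabla f(x)=(\tau/2,\tau)$ and $\varepsilon(x)\ge\tau$. The method of [3] treats the constraint as active and uses $d^+=(-\tau/2,0)$, $d=(0,-\tau)$ and the Newton scaling $D=1/2$. The unit step leads to $x/2$. It is accepted by the test (73) of [3], because the decrease is $9\tau^2/16$ and less than $3\tau^2/8$ is required. Convergence is thus linear with ratio $1/2$, whereas the method of Proposition 7 terminates.

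*Example 4.* Let $X$ be the unit ball, described by all its supporting half spaces. Let $x$ be a point of the sphere near a critical point with nonzero gradient, and put $y=P[x-\nabla f(x)]$ and $u=-\nabla f(x)/\|\nabla f(x)\|$. The vector $-\nabla f(x)$ differs from a positive multiple of $y$ by $y-x$, so $\|u-x\|=O(\|y-x\|)$. The constraint with normal $u$ has slack $\|u-x\|^2/2$, which is within the tolerance (29). The method of [3] therefore has $d=0$ and takes the unscaled step (2). With zero tolerance, $D_x$ acts on the whole tangent hyperplane.

## Appendix

*Proof of Lemma 1.* a) A closed convex set with nonempty interior in $R^n$ is the intersection of its supporting half spaces at regular points [17, Thm. 18.8]. If $X$ is not polyhedral, it therefore has infinitely many distinct unit normals at regular points. By compactness of the sphere, two of them can be chosen arbitrarily close. Hence $c_r(X)=1$.

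b) A polyhedron has finitely many normal cones. For two of them that meet only at the origin, the unit vectors form disjoint compact sets. If both sets are nonempty, the largest inner product between them is attained and is less than 1.

c) Relative interior points of facets are regular, which gives the second assertion. For the first, let the facets $F_i$ be defined by the inequalities $\langle u_i,x\rangle\le\beta_i$, and suppose that adjacent facets have normals with nonpositive inner product. We check the classical fact that the same then holds for all $i\ne j$.

Take $x$ in the relative interior of $F_j$, and choose $\tau>0$ so that $x'=x+\tau u_i$ lies in the hyperplane of $F_i$. The point $x'$ satisfies the inequalities of the facets adjacent to $F_i$. These inequalities define $F_i$ within its hyperplane, so $x'\in X$. Thus $\beta_j+\tau\langle u_i,u_j\rangle\le\beta_j$, and $\langle u_i,u_j\rangle\le0$.

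Two normal cones that meet only at the origin are generated by disjoint sets of the $u_i$. Hence $c(X)=0$. Q.E.D.

*Proof of Lemma 2.* The set

$$Q=\{q\in C_x^+\cap C_y^+\mid\mu-q\in C_x^+,\ \nu-q\in C_y^+\}$$

is closed and contains 0. Let $X$ contain the ball with center $x^\circ$ and radius $r>0$. The linear function $\ell(z)=\langle z,x-x^\circ\rangle$ satisfies $\ell(z)\ge r\|z\|$ on $C_x^+$. Thus $r\|q\|\le\ell(q)\le\ell(\mu)$ on $Q$, and $Q$ is compact. Let $q$ maximize $\ell$ over $Q$, and put $a=\mu-q$ and $b=\nu-q$. We may assume that $a$ and $b$ are nonzero.

The point $x$ maximizes $\langle a,\cdot\rangle$ over $X$. By the strict complementarity theorem of linear programming [18, § 7.9], there is a maximizer $x'$ such that $a$ is a combination, with strictly positive coefficients, of all the facet normals active at $x'$. By complementary slackness these facets are active at $x$ as well. Hence $C_{x'}^+\subset C_x^+$, and for every $z\in C_{x'}^+$ we have $a-\tau z\in C_{x'}^+$ for small $\tau>0$. Choose $y'$ in the same way for $b$ and $y$.

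If $C_{x'}^+\cap C_{y'}^+$ contained a vector $z\ne0$, then $q+\tau z$ would belong to $Q$ for small $\tau>0$ and would give a larger value of $\ell$. So this intersection is $\{0\}$. Applying (9) at $x'$ and $y'$ gives $\langle a,b\rangle\le c(X)\|a\|\|b\|$. Q.E.D.

## REFERENCES

[1] A. A. GOLDSTEIN, *Convex programming in Hilbert space*, Bull. Amer. Math. Soc., 70 (1964), pp. 709–710.

[2] E. S. LEVITIN AND B. T. POLYAK, *Constrained minimization methods*, USSR Comput. Math. Math. Phys., 6 (1966), pp. 1–50.

[3] E. M. GAFNI AND D. P. BERTSEKAS, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim., 22 (1984), pp. 936–964.

[4] D. P. BERTSEKAS, *Projected Newton methods for optimization problems with simple constraints*, SIAM J. Control Optim., 20 (1982), pp. 221–246.

[5] P. WOLFE, *On the convergence of gradient methods under constraint*, IBM J. Res. Develop., 16 (1972), pp. 407–411.

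[6] M. W. FERRY, P. E. GILL, E. WONG AND M. ZHANG, *Projected-search methods for bound-constrained optimization*, arXiv:2110.08359, 2021.

[7] H. WU AND Y. XIE, *A study on two-metric projection methods*, arXiv:2409.05321, 2024.

[8] D. KIM, S. SRA AND I. S. DHILLON, *Tackling box-constrained optimization via a new projected quasi-Newton approach*, SIAM J. Sci. Comput., 32 (2010), pp. 3548–3563.

[9] D.-Z. DU AND X.-S. ZHANG, *Global convergence of Rosen's gradient projection method*, Math. Programming, 44 (1989), pp. 357–366.

[10] P. H. CALAMAI AND J. J. MORÉ, *Projected gradient methods for linearly constrained problems*, Math. Programming, 39 (1987), pp. 93–116.

[11] J. V. BURKE AND J. J. MORÉ, *Exposing constraints*, SIAM J. Optim., 4 (1994), pp. 573–595.

[12] W. OUYANG AND A. MILZAREK, *A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization*, Math. Programming, 212 (2025), pp. 389–435.

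[13] H. ZENG, W. OUYANG AND A. MILZAREK, *A linesearch-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization*, arXiv:2602.13000, 2026.

[14] C.-J. LIN AND J. J. MORÉ, *Newton's method for large bound-constrained optimization problems*, SIAM J. Optim., 9 (1999), pp. 1100–1127.

[15] H. S. M. COXETER, *Discrete groups generated by reflections*, Ann. of Math., 35 (1934), pp. 588–621.

[16] P. KREJČÍ AND V. RECUPERO, *Comparing BV solutions of rate independent processes*, J. Convex Anal., 21 (2014), pp. 121–146.

[17] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton Univ. Press, Princeton, NJ, 1970.

[18] A. SCHRIJVER, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.
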